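# Identification of Attenuation from Tracer Washout in Dynamic SPECT

Claude

*Autonomous unpublished manuscript*

**Abstract—** Static SPECT data do not in general determine both activity and attenuation. We prove global uniqueness theorems for the dynamic problem in the planar line integral model, where the activity at each point is a finite sum of decaying exponentials. It suffices that one decay rate, distinct from the others, varies along a curved piece of the sharp boundary of an active region. The attenuation may be any bounded measurable function of compact support, and it is determined everywhere, even where there is no tracer. Uniqueness also follows from an asymmetric nondegenerate extremum of a rate, provided its value is not taken elsewhere and, near the extremum, the coefficients are smooth and the attenuation is positive. If the tracer fills a positively curved analytic body and the rates are analytic and distinct, one nonconstant rate is enough. These theorems use a ring camera over an arbitrarily short time, or a single head rotating indefinitely. On compact classes of smooth nondegenerate parameters in a convex body filled by the tracer, with the attenuation known near the skin, finitely many rotations of one head give Lipschitz stability. Two examples show that hypotheses on the rates are needed.

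## I. INTRODUCTION

Single photon emission computed tomography (SPECT) images a radioactive tracer by counting the photons which leave the body along known lines. Many photons are absorbed on their way, so the counts depend on two unknowns, the activity and the attenuation of the tissue. The attenuation is normally measured by a separate transmission scan. Whether the emission data alone determine both unknowns is called the identification problem.

For a static tracer the answer is negative in general, since radial activities and attenuations can compensate each other exactly [15], [16]. The positive results we know of are local or restrict the unknowns severely. Natterer [11] studied point sources, and Solmon [15] settled the case of constant attenuation. Stefanov [16] proved local uniqueness and Hölder stability near generic pairs, for perturbations supported in a nontrapping set. Holman and Richardson [9] proved uniqueness for piecewise constant attenuation with piecewise analytic interfaces, under a noncancellation condition. Scattered photons are used as additional data in [4], Compton cameras are treated in [17], and a numerical approach is tested in [7].

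Many tracers, however, are washed out during the scan. Bauschke, Noll, Celler, and Borwein [2] describe this by giving each voxel its own decay curve, for instance a constant plus two exponentials whose amplitudes and rates depend on the voxel. They mention joint estimation of the attenuation as a possibility, but take it as known in their algorithm. The purpose of the present paper is to show that the voxel dependent rates in this model can supply the information which the static problem lacks. We obtain the following results.

1) If one rate varies along a curved edge of an active region, and is distinct there from the other rates, the data determine activity and attenuation (Theorem 1). No smoothness or smallness of the attenuation is needed. The regions, amplitudes and rates, and the number of exponentials, are all unknown.

2) An interior extremum of a rate may replace the edge, if it is nondegenerate, asymmetric to third order, and has a value not taken elsewhere (Theorem 2). Here the competing coefficients must be smooth near the extremum, and the attenuation positive at it.

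3) If the tracer fills a known convex body with analytic boundary of positive curvature, and the rates are analytic and pointwise distinct, uniqueness within this class can fail only when all rates are constant (Theorem 3). This covers radially symmetric objects.

4) On compact classes of smooth nondegenerate parameters, with the tracer filling a positively curved body and the attenuation known near its boundary, finitely many rotations of a single head give a global Lipschitz estimate (Theorem 4).

Theorems 1–3 require that each line is observed at infinitely many times.

The idea is that the time course of the counts on a line sorts the photons by the washout rate of their point of origin. This resembles time of flight in PET, which determines the attenuation sinogram up to a constant on the lines carrying activity [6]. In our case the relation between label and position is itself unknown, and it is many to one. A related reduction to level sets, with known attenuation, appears in [3].

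## II. DYNAMIC MODEL

We work in one slice and ignore noise, scatter and collimator blurring. The activity is

$$f(x,t)=C(x)+\sum_{j=1}^K 1_{\Omega_j}(x)\,A_j(x)\,e^{-\lambda_j(x)t}.\tag{1}$$

For $K=2$ this is a continuous version of [2, eq. (2)]. A *configuration* consists of such an activity and an attenuation $a$, subject to the following conditions.

- The function $a$ is Borel measurable and $0\le a(x)\le \mathrm{const}\,(1+|x|)^{-3}$.
- The static part $C\ge0$ is measurable, bounded and compactly supported.
- The regions $\Omega_j\subset\mathbb R^2$ are bounded domains with smooth boundary. They may overlap.
- On $\bar\Omega_j$ the amplitude $A_j$ is continuous and positive, and the rate $\lambda_j$ is smooth and positive.

Let $\ell$ be an oriented line with direction $\theta$ and arc length $y$. The data are

$$g(\ell,t)=\int_\ell f(x,t)\,e^{-Da(x,\theta)}\,dy,\qquad Da(x,\theta)=\int_0^\infty a(x+y\theta)\,dy.\tag{2}$$

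We write $RF(\ell)=\int_\ell F\,dy$ for the Radon transform.

A second configuration is marked by tildes, and we always put $\nu=\tilde a-a$. Two configurations have *the same data* if, for almost every $\ell$, we have $g(\ell,t)=\tilde g(\ell,t)$ on an interval or on an infinite arithmetic progression of times, which may depend on $\ell$. The first case describes a ring camera, and the second a single head rotating at constant speed.

A configuration is *identifiable* in a class if every member of the class with the same data satisfies $\tilde a=a$ and $\tilde f(\cdot,t)=f(\cdot,t)$ almost everywhere, for all $t$.

## III. THE WASHOUT SPECTRUM

Put $W_j=A_je^{-Da(\cdot,\theta)}$. The *washout spectrum* of $\ell$ is the measure on $(0,\infty)$ given by

$$m_\ell(J)=\sum_j\int_{\ell\cap\Omega_j\cap\{\lambda_j\in J\}}W_j\,dy .$$

Its support is the closure of $\bigcup_j\lambda_j(\ell\cap\Omega_j)$, whatever the attenuation. Away from the critical values of the rates along $\ell$ it has the density

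$$m_\ell'(r)=\sum_j\ \sum_{x\in\ell\cap\Omega_j,\ \lambda_j(x)=r}\frac{W_j(x)}{|\theta\cdot\nabla\lambda_j(x)|}.\tag{3}$$

*Lemma 1:* If two configurations have the same data, then for almost every $\ell$ we have $m_\ell=\tilde m_\ell$, and $g(\ell,t)=\tilde g(\ell,t)$ for all $t$.

*Proof:* The function $g(\ell,\cdot)$ is the Laplace transform of $m_\ell$ plus an atom at $0$. A compactly supported distribution is determined by its Laplace transform on an interval, since the transform is entire. It is also determined by the values at $t_0+n\tau$, $n\ge0$. Indeed, by the Weierstrass theorem the functions $e^{-rt_0}(e^{-r\tau})^n$ span a dense subspace of $C^k$ on any compact interval. $\square$

We call a line *good* if $m_\ell=\tilde m_\ell$ for both orientations. Almost every line is good.

We need three known tools. The first is Helgason's support theorem [8, Ch. I], which extends to bounded functions by mollification.

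**(H)** *If $F$ is bounded with compact support, $Z$ is compact and convex, and $RF=0$ for almost every line missing $Z$, then $F=0$ almost everywhere outside $Z$.*

It has the following local form. Suppose the support of $F$ lies on one side of a line $\ell_1$ and touches it at most at $x_1$. If $RF=0$ for almost every line near $\ell_1$, then $F=0$ near $x_1$. To see this, take for $Z$ a large rectangle, with one side parallel and close to $\ell_1$, which contains the support except for a small piece near $x_1$.

The second tool is uniqueness for interior tomography with a known subregion (cf. [5], [10]). We include a proof of the version we use.

*Lemma 2:* Let $|\nu(x)|\le\mathrm{const}\,(1+|x|)^{-3}$. Suppose $\nu=0$ on a nonempty open set $U$, and $R\nu$ has one and the same value on almost all lines meeting $U$. Then $\nu=0$ almost everywhere.

*Proof:* The potential
$$\Phi(x,z)=\int\nu(x')\,(|x-x'|^2+z^2)^{-1/2}dx'$$
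is harmonic on the connected open set $\{z\ne0\}\cup(U\times\{0\})\subset\mathbb R^3$ and is even in $z$. For $x\in U$, the value $\Phi(x,0)$ is half the integral of $R\nu$ over the directions through $x$. Thus $\Phi$ is constant and $\partial_z\Phi=0$ on $U\times\{0\}$. By uniqueness in the Cauchy problem, $\Phi$ is constant. For $z>0$, the function $-\partial_z\Phi/2\pi$ is the Poisson integral of $\nu$, so $\nu=0$. $\square$

The third tool is injectivity of the attenuated Radon transform, due to Arbuzov, Bukhgeim, and Kazantsev [1] and Novikov [13]. A proof which allows measurable attenuation is given in the Appendix.

*Lemma 3:* Let $a$ be as in Section II and let $F$ be real, bounded and compactly supported. If $\int_\ell Fe^{-Da}dy=0$ for almost every $\ell$, then $F=0$ almost everywhere.

By Lemmas 1 and 3, identifiability follows as soon as we know that $\nu=0$.

## IV. EDGES

We first consider the following hypothesis.

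**(E)** *There is a point $x^*\in\partial\Omega_1$ at which the curvature of $\partial\Omega_1$ and the tangential derivative of $\lambda_1$ are nonzero. For each $j\ne1$, either $x^*\notin\partial\Omega_j$ or $\lambda_j(x^*)\ne\lambda_1(x^*)$.*

These conditions persist on a short open arc $\gamma\subset\partial\Omega_1$ around $x^*$. No further hypothesis is made on the second configuration.

*Proposition 1:* If (E) holds and the data are the same, there is a function $b$ on $\gamma$ such that $D\nu(x,\theta)=b(x)$ for almost every $(x,\theta)\in\gamma\times S^1$.

*Proof:* By Sard's theorem, almost every $r$ is a regular value of all rates of both configurations, and of their restrictions to the boundaries of their regions. Since $\lambda_1$ maps $\gamma$ diffeomorphically onto an interval, $r=\lambda_1(x)$ is such a value for almost every $x\in\gamma$. We also discard the countably many isolated points of the sets $\gamma\cap\partial\tilde\Omega_i$. Then every $\partial\tilde\Omega_i$ passing through $x$ is tangent to $\gamma$ at $x$.

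The level sets of the rates at height $r$ are compact smooth curves with finitely many endpoints. For almost every remaining $x$ and almost every $\theta$, the line $\ell$ through $x$ with direction $\theta$ has the following properties.

- It is good and transversal to $\gamma$ at $x$. This follows from Fubini's theorem, since $(x,\theta)\mapsto\ell$ is a local diffeomorphism at transversal directions.
- It contains no endpoint of the level curves other than $x$.
- It is nowhere tangent to these curves. This follows from Sard's theorem, applied to the direction in which their points are seen from $x$.

For such a line, (3) is a finite sum near $r$. Interior points of the regions give continuous terms. An endpoint at $x$ gives a term which is present on one side of $r$ only. If $n$ is the inner normal of $\Omega_1$ at $x$, the jump of $m'_\ell$ at $r$ is therefore

$$\operatorname{sgn}(\theta\cdot n)\,\frac{A_1(x)\,e^{-Da(x,\theta)}}{\theta\cdot\nabla\lambda_1(x)}.\tag{4}$$

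The jump of $\tilde m'_\ell$ is the sum of the corresponding expressions over those $i$ with $x\in\partial\tilde\Omega_i$ and $\tilde\lambda_i(x)=r$. Their inner normals are $\pm n$. Equating the jumps gives

$$e^{D\nu(x,\theta)}=\sum_i\pm\frac{\tilde A_i(x)}{A_1(x)}\,\frac{\theta\cdot\nabla\lambda_1(x)}{\theta\cdot\nabla\tilde\lambda_i(x)},$$

with signs independent of $\theta$. The right side is a rational function of the slope of $\theta$, whose poles are real or infinite. The left side is bounded. Hence there are no poles, and the function is constant. $\square$

We may now state the first uniqueness result.

*Theorem 1:* A configuration satisfying (E) is identifiable in the class of all configurations.

*Proof:* Let $x_1,x_2\in\gamma$ and let $\theta$ point from $x_1$ to $x_2$. Chords are transversal to $\gamma$, so Proposition 1 gives, for almost every pair,

$$\int_{[x_1,x_2]}\nu\,dy=D\nu(x_1,\theta)-D\nu(x_2,\theta)=b(x_1)-b(x_2).$$

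The left side is symmetric in the two points and the right side is antisymmetric. So both vanish, and $b$ is constant almost everywhere.

Let $Z$ be the segment joining the ends of $\gamma$, and let $U$ be the open set between $Z$ and $\gamma$. A line which misses $Z$ either misses $U$ or cuts it in a chord of $\gamma$. By (H), applied to $\nu1_U$, we have $\nu=0$ on $U$. Almost every line through $U$ crosses $\gamma$ at some point $x$, and satisfies
$$R\nu=D\nu(x,\theta)+D\nu(x,-\theta)=2b.$$
Lemma 2 gives $\nu=0$. $\square$

*Remark:* Every region has boundary points of nonzero curvature. For given regions, (E) therefore holds on a set of rates which is open and dense in $C^\infty$. It places no condition on the attenuation or the amplitudes.

*Remark:* The data contain a transmission scan of $U$. Let $\mathcal J(x,\theta)$ be the absolute value of (4). For $x_1,x_2,\theta$ as above,

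$$\int_{[x_1,x_2]}a\,dy=\frac12\log\frac{\mathcal J(x_2,\theta)\,\mathcal J(x_1,-\theta)}{\mathcal J(x_1,\theta)\,\mathcal J(x_2,-\theta)} .$$

## V. PEAKS

A lesion may alter the washout smoothly inside an otherwise uniform organ. Then (E) fails. Near an extremum a line crosses each level curve twice, and the two contributions to (3) cannot be separated. We show that uniqueness can nevertheless be proved.

Call a configuration *regular at* $x^*$ if $x^*$ lies on no $\partial\Omega_j$, the attenuation and the amplitudes are smooth near $x^*$, and the rates defined at $x^*$ have distinct values there. Our hypothesis is the following.

**(P)** *The configuration is regular at $x^*\in\Omega_1$, we have $a(x^*)>0$, and*
$$\lambda_1(x^*+x)=r^*+Q(x)+P(x)+O(|x|^4),$$
*where $Q$ is a definite quadratic form and $P$ is a cubic form not divisible by $Q$. No rate $\lambda_j$ takes the value $r^*$ on $\bar\Omega_j\setminus\{x^*\}$.*

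Throughout this section the first configuration satisfies (P), and the second is regular at $x^*$ and has the same data. We take $x^*=0$ and $Q>0$, the case of a maximum being symmetric. We write $\lambda=\lambda_1$ and $A=A_1$.

*Lemma 4:* Exactly one rate $\tilde\lambda$ of the second configuration takes the value $r^*$. It does so only at $0$, and $\tilde\lambda=\lambda$ near $0$.

*Proof:* The spectra of the lines missing a given disk around $0$ avoid a fixed interval around $r^*$. Hence no rate of the second configuration equals $r^*$ at a point other than $0$. The spectra of lines close to $0$ come arbitrarily close to $r^*$. By compactness some rate $\tilde\lambda$ takes this value, and by regularity only one does.

No spectrum contains values just below $r^*$. So there is a closed disk $V$ around $0$ on which $\lambda$ is strictly convex and $\tilde\lambda\ge r^*$. Comparing the supports of the spectra gives
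$$\min_{\ell\cap V}\lambda=\min_{\ell\cap V}\tilde\lambda$$
for good lines close to $0$, and by continuity for all lines close to $0$.

Let $x\ne0$ be close to $0$, and let $\ell$ be tangent at $x$ to the level curve of $\lambda$. Then $x$ is the unique minimum point of $\lambda$ on $\ell\cap V$, so $\tilde\lambda(x)\ge\lambda(x)$. A minimum point $x'$ of $\tilde\lambda$ on $\ell\cap V$ is also close to $0$. Therefore $\lambda(x)=\tilde\lambda(x')\ge\lambda(x')$, which forces $x'=x$. $\square$

Let $\tilde A$ be the amplitude belonging to $\tilde\lambda$, and put
$$b=\log(\tilde A/A),\qquad \bar a=(a+\tilde a)/2 .$$
Write a line close to $0$ as $x_0+y\theta$, where $x_0$ is the minimum point of $\lambda$ on it. Let $\sigma(y)$ be the parameter on the other side of $0$ at which $\lambda$ has the same value as at $y$. By the Morse lemma, $\sigma$ is smooth in $y$ and in the line, and
$$\sigma(y)=-y-\kappa y^2+O(y^3).$$
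We use the notation

$$SF=F(y)+F(\sigma(y)),\qquad \Delta F=F(y)-F(\sigma(y)),$$
$$B(y)=b(x_0+y\theta)-b(x_0),\qquad N(y)=\int_0^y\nu(x_0+y'\theta)\,dy' .$$

*Lemma 5:* Good lines close to $0$ satisfy $R\nu=2b(x_0)$. On all lines close to $0$, and for small $y$,

$$SB+p\,\Delta B+q\,\Delta N=0,\tag{5}$$
$$SN+p\,\Delta N+q\,\Delta B=0.\tag{6}$$

Here $p,q$ are smooth in $y$ and in the line. With $\alpha=\frac12\theta\cdot\nabla\log(A\tilde A)(x_0)$, they satisfy

$$p=(\alpha-\kappa)y+O(y^2),\qquad q=\bar a(x_0)\,y+O(y^2).$$

*Proof:* On a good line, for either orientation $\pm\theta$, Lemma 4 and (3) give

$$(\tilde W-W)(y)+|\sigma'(y)|\,(\tilde W-W)(\sigma(y))=0.\tag{7}$$

Letting $y\to0$ we obtain $\tilde W(0)=W(0)$, that is, $D\nu(x_0,\pm\theta)=b(x_0)$. This proves the first claim. It also shows that $\tilde W/W=e^{\varphi_\pm}$, where $\varphi_\pm=B\pm N$.

Consequently $\tilde W-W$ is a constant positive multiple of $H_\pm\varphi_\pm$, where

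$$H_\pm=\sqrt{A\tilde A}\ \exp\Big(\pm\int_0^y\bar a\Big)\,\frac{\sinh(\varphi_\pm/2)}{\varphi_\pm/2}$$

is smooth and positive. Thus (7) reads $S\varphi_\pm+c_\pm\Delta\varphi_\pm=0$, with

$$c_\pm=\frac{H_\pm(y)-|\sigma'|H_\pm(\sigma(y))}{H_\pm(y)+|\sigma'|H_\pm(\sigma(y))}=(\alpha-\kappa\pm\bar a(x_0))\,y+O(y^2).$$

These equations involve only the smooth coefficients near $0$, so they extend by continuity to all lines close to $0$. Put $c_\pm=p\pm q$, and add and subtract them. $\square$

*Lemma 6:* We have $\nu(x)=O(|x|)$ and $\nabla b(x)=O(|x|^2)$.

*Proof:* On lines through $0$ we have $x_0=0$ and $\kappa=P(\theta)/Q(\theta)$. The coefficients of $y^2$ in (6) and (5) give, at the origin,

$$\theta\cdot\nabla\nu+(2\alpha-3\kappa)\,\nu+2\bar a\,\theta\cdot\nabla b=0,$$
$$\nabla^2b(\theta,\theta)+(2\alpha-3\kappa)\,\theta\cdot\nabla b+2\bar a\,\nu=0 .$$

Since $\alpha$ is linear in $\theta$, the first equation says that $Q$ divides $\nu(0)P$. Hence $\nu(0)=0$. The second now says that $Q$ divides $(\theta\cdot\nabla b(0))P$. As $Q$ is irreducible over the reals, $\nabla b(0)=0$. The second equation then gives $\nabla^2b(0)=0$. $\square$

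The main step is to pass from the origin to a neighborhood. We do so by deriving an approximate mean value property for $\nu$.

*Proposition 2:* Near $0$ we have $\nu=0$, and $b$ is constant.

*Proof:* Choose linear coordinates $z$ in which $Q=|z|^2$. Gradients and scalar products now refer to $z$, and the original squared length is a positive quadratic form $M$. With $e=(\cos\vartheta,\sin\vartheta)$, the convex curve $\Gamma_\rho=\{\lambda=r^*+\rho^2\}$ is given by
$$z(\vartheta)=(\rho+O(\rho^2))\,e,$$
where the error bound also holds for two derivatives in $\vartheta$. For small $\delta$ put

$$E_\nu=\sup\frac{|\nu|}{|z|},\qquad E_b=\sup\frac{|\nabla b|}{|z|^2},\qquad E=E_\nu+E_b,$$

the suprema being taken over the curves $\Gamma_\rho$ with $0<\rho\le\delta$. They are finite by Lemma 6. We shall prove $E=O(\delta E)$, with all implied constants independent of $\rho$ and $\delta$. This gives $E=0$ for small $\delta$.

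*Step 1: An identity for chords.* Let $z_1,z_2\in\Gamma_\rho$ have the parameters $y>0$ and $\sigma(y)$ on their common line. Put $L=y-\sigma(y)$, so that $L^2=M(z_1-z_2)$ and $L=O(\rho)$. On the chord we have $\nu=O(\rho E)$ and $B'=O(\rho^2E)$. With $a_0=\bar a(0)>0$, Lemma 5 gives

$$|\sigma'|=1+O(L),\quad p=O(L),\quad p'=O(1),\quad q=\tfrac12a_0L+O(L\rho),\quad q'=a_0+O(\rho).$$

Differentiating (6) in $y$ yields $\nu(z_1)-\nu(z_2)=O(L\rho E)$. So there is a number $\nu_\rho=O(\rho E)$ with

$$\nu=\nu_\rho+O(\rho^2E)\quad\text{on }\Gamma_\rho .\tag{8}$$

Let $\langle\nu\rangle=\Delta N/L$ be the mean of $\nu$ over the chord. Differentiating (5) yields
$$B'(y)-B'(\sigma(y))=-a_0L\,(\nu_\rho+\langle\nu\rangle)+O(L\rho^2E).$$
After multiplication by $L$ this becomes

$$(z_1-z_2)\cdot(\nabla b(z_1)-\nabla b(z_2))=-a_0M(z_1-z_2)\big(\nu_\rho+\langle\nu\rangle+O(\rho^2E)\big).\tag{9}$$

*Step 2: The estimate of $\nu$.* Put
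$$I=\int_0^{2\pi}e\cdot\nabla b(z(\vartheta))\,d\vartheta,\qquad \bar M=\int_0^{2\pi}M(e)\,d\vartheta .$$
We evaluate $I$ in two ways. First let $z_2\to z_1$ in (9). This gives
$$\nabla^2b(z',z')=-a_0M(z')\big(2\nu_\rho+O(\rho^2E)\big).$$
Since $z''=-\rho e+O(\rho^2)$, the integral of the left side over $\vartheta$ equals $-\int\nabla b\cdot z''\,d\vartheta=\rho I+O(\rho^4E)$. Hence

$$I=-2a_0\rho\bar M\nu_\rho+O(\rho^3E).$$

Next apply (9) to the chord through the origin with ends $z(\vartheta)$ and $z(\vartheta+\pi)$, and denote its mean by $\langle\nu\rangle_\vartheta$. Dividing by $|z_1-z_2|$ and integrating over $\vartheta$, we find

$$I=-a_0\rho\Big(\bar M\nu_\rho+\int_0^{2\pi}M(e)\langle\nu\rangle_\vartheta\,d\vartheta\Big)+O(\rho^3E).$$

Comparison shows that $\nu_\rho$ is a weighted average of the $\langle\nu\rangle_\vartheta$, up to $O(\rho^2E)$. From $|\nu|\le E_\nu|z|$ we get $|\langle\nu\rangle_\vartheta|\le\frac12\rho E_\nu+O(\rho^2E)$. With (8) this gives $E_\nu\le\frac12E_\nu+O(\delta E)$, and so $E_\nu=O(\delta E)$.

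*Step 3: The estimate of $b$.* The right side of (9) is now $O(\delta\rho^3E)$. The left side is unchanged if we replace $\nabla b$ by
$$X=\nabla b-k-\omega z^\perp,\qquad k\in\mathbb R^2,\ \omega\in\mathbb R .$$
Choose $k$ and $\omega$ such that $X(z(0))=0$ and $X(z(\pi))$ is parallel to $z(\pi)-z(0)$. Then (9) gives $X=O(\delta\rho^2E)$ at $z(\pi)$, and next at $z(\pi/2)$.

For any $z\in\Gamma_\rho$, it follows that $(z-z_i)\cdot X(z)=O(\delta\rho^3E)$ for each of these three points $z_i$. Taking differences shows that $X=O(\delta\rho^2E)$ on all of $\Gamma_\rho$. As $\nabla b$ has zero circulation, $\omega=O(\delta\rho E)$. Thus
$$\nabla b=k+O(\delta\rho^2E)\quad\text{on }\Gamma_\rho .$$

Let $z_1,z_2$ be the ends of the chord through the origin parallel to $k$. Integration along $\Gamma_\rho$ gives
$$|b(z_1)-b(z_2)|=|k|\,|z_1-z_2|+O(\delta\rho^3E).$$
Integration along the chord bounds the same quantity by $\frac23\rho^3E_b+O(\rho^4E)$. Hence $|k|\le\frac13\rho^2E_b+O(\delta\rho^2E)$. This gives $E_b\le\frac13E_b+O(\delta E)$, and so $E_b=O(\delta E)$. $\square$

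*Theorem 2:* A configuration satisfying (P) is identifiable in the class of all configurations regular at $x^*$.

*Proof:* By Proposition 2 and Lemma 5, $\nu$ vanishes on a disk around $x^*$, and $R\nu$ is constant on almost all lines through this disk. Apply Lemma 2. $\square$

*Remark:* The cubic forms divisible by $Q$ form a subspace of codimension two. The attenuation may be merely measurable outside an arbitrarily small neighborhood of the peak.

## VI. ANALYTIC RATES

If the tracer fills the body, no asymmetry is needed. Let $\Omega$ be a bounded convex domain with real analytic boundary of positive curvature. Let $\mathcal A(\Omega)$ be the class of configurations in which $a=0$ outside $\Omega$, all regions equal $\Omega$, and the rates are real analytic and satisfy $\lambda_1<\dots<\lambda_K$ on $\bar\Omega$. The number $K$ is not fixed. Attenuation and amplitudes are still only measurable and continuous, respectively.

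*Theorem 3:* A configuration in $\mathcal A(\Omega)$ with at least one nonconstant rate is identifiable in $\mathcal A(\Omega)$.

*Proof:* Consider a second configuration in $\mathcal A(\Omega)$ with the same data. If a rate of either configuration is nonconstant on $\partial\Omega$, Theorem 1 applies. So assume that all rates are constant on $\partial\Omega$.

*Step 1: The rates agree.* The spectra of short chords concentrate at the boundary values of the rates. Hence $K=\tilde K$ and $\lambda_j=\tilde\lambda_j=:r_j$ on $\partial\Omega$. On short chords the $K$ terms occupy disjoint parts of the spectrum. So $\lambda_j$ and $\tilde\lambda_j$ have the same range on every good short chord, and by continuity on every short chord. In particular, one is constant if and only if the other is.

Let $\mathcal I$ be the set of indices of the nonconstant rates, and let $d$ be the distance to $\partial\Omega$. For $j\in\mathcal I$ we have $\lambda_j-r_j=h\,d^k$ near $\partial\Omega$, where $k\ge1$ and $h$ is analytic with finitely many zeros on $\partial\Omega$. There is a similar factorization for $\tilde\lambda_j$. Choose $x^*\in\partial\Omega$ avoiding all these zeros.

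The function $\psi=|\lambda_j-r_j|^{1/k}=|h|^{1/k}d$ has negative second derivative along the short chords near $x^*$, since the curvature is positive. So each $x\in\Omega$ near $x^*$ maximizes $|\lambda_j-r_j|$ on the chord tangent to its level curve. Equality of the ranges gives $|\tilde\lambda_j(x)-r_j|\le|\lambda_j(x)-r_j|$. The reverse inequality follows by symmetry, and the signs agree. Thus $\tilde\lambda_j=\lambda_j$ near $x^*$, and by analyticity everywhere.

*Step 2: Agreement near $x^*$.* For $j\in\mathcal I$ put $b_j=\log(\tilde A_j/A_j)$. On good chords near $x^*$, identity (7) holds for $W_j$, where $\sigma$ exchanges the points with equal values of $\psi$. At the maximum point $x_0$ of $\psi$ it gives
$$b_j(x_0)=D\nu(x_0,\theta).$$
The right side is bounded by a multiple of the length of the chord. Letting $x_0$ approach the boundary, we get $b_j=0$ on $\partial\Omega$ near $x^*$.

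Now evaluate (7) at the two ends of a chord, where $\sigma'$ is finite and nonzero. At the exit point $\tilde W_j=W_j$, while at the entry point $\tilde W_j=e^{-R\nu}W_j$. So $R\nu=0$. By the local form of (H), $\nu=0$ near $x^*$. The displayed formula then gives $b_j=0$ near $x^*$.

*Step 3: A supporting line.* Let $\Sigma\subset\bar\Omega$ be the union of the essential supports of $\nu$ and of the functions $\tilde A_j-A_j$, $j\in\mathcal I$. Then $x^*\notin\Sigma$. Suppose that $\Sigma$ is nonempty, and hence of positive measure.

For unit vectors $\omega$ close to the outer normal at $x^*$, the supporting line $\ell_1$ of $\Sigma$ with outer normal $\omega$ meets $\Omega$. For all but countably many $\omega$ it touches $\Sigma$ in a single point $x_1$. We may also arrange that no $\lambda_j$, $j\in\mathcal I$, is constant on $\ell_1\cap\Omega$. Indeed, such a chord lies in the analytic set $\{\lambda_j=r_j\}$, which has finite length and so contains at most countably many chords. We shall show that $x_1\notin\Sigma$, a contradiction.

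On good lines $\ell$ near $\ell_1$, the terms with $j\in\mathcal I$ make up the nonatomic part of $m_\ell=\tilde m_\ell$, so we may disregard the other terms. Moreover, $\ell\cap\Sigma$ lies in a short segment near $x_1$.

Fix $j\in\mathcal I$ and a point $x_2\in\ell_1\cap\Omega$ such that $\lambda_j(x_2)$ differs from all $\lambda_i(x_1)$. Orient $\ell_1$ from $x_2$ to $x_1$. For $\ell$ near $\ell_1$, a small interval $J$ around $\lambda_j(x_2)$ receives no contribution from the short segment, and a positive contribution from the part of $\ell$ before it. For $i\in\mathcal I$ we have $\tilde W_i=e^{-R\nu}W_i$ before the segment and $\tilde W_i=W_i$ after it. Comparing the masses of $J$ gives $R\nu=0$. By the local form of (H), $\nu=0$ near $x_1$.

*Step 4: The amplitudes near $x_1$.* Let $j\in\mathcal I$ and $u=\tilde A_j-A_j$. Suppose that $u\ne0$ at points arbitrarily close to $x_1$. Choose such a point for which the value $r$ of $\lambda_j$ is regular and different from $r_j$. Then $\Gamma=\{\lambda_j=r\}$ is a finite union of closed analytic curves in $\Omega$.

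Along lines near $\ell_1$ the attenuations now agree, and near $x_1$ the rates have disjoint ranges. Hence (3) gives

$$\sum_{x\in\ell\cap\Gamma}\frac{u(x)\,e^{-Da(x,\theta)}}{|\theta\cdot\nabla\lambda_j(x)|}=0\tag{10}$$

for almost every $\ell$ in a neighborhood of $\ell_1$ which does not depend on $r$.

Let $F$ be the closure of $\{x\in\Gamma:u(x)\ne0\}$. If our point was chosen close enough to $x_1$, this neighborhood contains a supporting line $\ell_3$ of $F$ which touches $F$ in a single point $x_3$. By avoiding finitely many directions, we may assume that $\ell_3$ is not tangent to $\Gamma$ at a point of zero curvature. Lines near $\ell_3$ meet $F$ only near $x_3$.

If $\ell_3$ is transversal to $\Gamma$ at $x_3$, then (10) reduces to one term, and $u=0$ on $\Gamma$ near $x_3$. If it is tangent, take $x\in\Gamma$ near $x_3$, and secants tending to the tangent at $x$. Then (10) reduces to two terms with positive weights, at points tending to $x$. This forces $u(x)=0$. Both cases contradict $x_3\in F$.

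So $u=0$ near $x_1$ for every $j\in\mathcal I$, and $x_1\notin\Sigma$. Therefore $\Sigma$ is empty and $\nu=0$. $\square$

## VII. FINITELY MANY ROTATIONS

The preceding proofs invert a Laplace transform, which is severely ill posed. We now show that on suitable classes of parameters the problem itself is stable, and that a finite scan suffices.

Let $\Omega$ be a bounded convex domain with smooth boundary of positive curvature. Fix $K$ and a compact set $\Omega_0\subset\Omega$. We consider configurations whose regions all equal $\Omega$ and with $C=0$ outside $\bar\Omega$. They are described by
$$v=(a,C,A_1,\dots,A_K,\lambda_1,\dots,\lambda_K),$$
where we take $a\in C_c^\infty(\mathbb R^2)$ and the other components in $C^\infty(\bar\Omega)$. Let $\mathcal V$ be a set of such parameters, compact in the $C^\infty$ topology, with the following properties.

- All attenuations in $\mathcal V$ agree outside $\Omega_0$.
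- Every $v\in\mathcal V$ has $\lambda_1<\dots<\lambda_K$ on $\bar\Omega$, and some rate of $v$ is nonconstant on $\partial\Omega$.
- For no $v\in\mathcal V$ is there a chord of $\Omega$ on which all rates are constant.

For example, on the unit disk with $K=1$, the rate $1+|x-x_0|^2$ is admissible if $x_0\neq0$.

We choose the unit of time so that the camera looks along $\theta(t)=(\cos t,\sin t)$. It records $G_v(t,s)=g(\ell,t)$, where $\ell=s\theta(t)^\perp+\mathbb R\theta(t)$. Let $\|\cdot\|_T$ be the norm of $L^2(0,T;H^{1/2}(\mathbb R))$.

Let
$$u(x,\theta,t)=e^{Da(x,\theta)}\int_{-\infty}^0(fe^{-Da})(x+y\theta)\,dy$$
be the photon flux. Along a line, $(e^{-D\tilde a}u)'=e^{-D\tilde a}(f+\nu u)$. This gives the identity (cf. [16, Sec. 5])

$$\tilde g-g=\int_\ell e^{-D\tilde a}\,(\tilde f-f-\nu u)\,dy .\tag{11}$$

The flux is smooth for $x\in\Omega$. We may replace it in (11) by $\chi u$, where $\chi\in C_c^\infty(\Omega)$ equals $1$ on $\Omega_0$. Extend the kinetic parameters smoothly beyond $\bar\Omega$ by a fixed continuous linear operator, and write $\tilde f-f$ as the integral of its derivative along the segment from $v$ to $\tilde v$. Then

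$$G_{\tilde v}-G_v=\mathcal L_{v,\tilde v}\big((\tilde v-v)1_\Omega\big),\qquad \mathcal L_{v,\tilde v}h(t,s)=\int_\ell w(x,t)\cdot h(x)\,dy .$$

The vector weight $w$ is smooth and depends continuously on $(v,\tilde v)$ in $C^\infty$. For $\mathcal L=\mathcal L_{v,v}$ it is

$$w=e^{-Da}\big(-\chi u,\ 1,\ (e^{-\lambda_jt})_j,\ (-tA_je^{-\lambda_jt})_j\big),\qquad\theta=\theta(t).$$

We use two standard facts on ray transforms with smooth weights (see [12, Sec. II.5] and [16, Appendix]). They carry over to several rotations by a partition of unity in $t$.

- On distributions with a fixed compact support, such a transform maps $H^k$ boundedly to $L^2(0,T;H^{k+1/2})$. Its norm is controlled by finitely many derivatives of $w$. We need $k=0$ and $k=-1$.
- For $0\le\eta\in C_c^\infty(0,T)$, the operator $\mathcal L^*\eta\mathcal L$ is pseudodifferential of order $-1$. Its principal symbol is a positive multiple of $|\xi|^{-1}\sum_{\theta(t)\perp\xi}\eta(t)\,w(x,t)w(x,t)^{\mathsf T}$.

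Let $\mathcal H$ be the space of $h\in L^2(\mathbb R^2;\mathbb R^{2K+2})$ which vanish outside $\Omega$ and whose first component vanishes outside $\Omega_0$.

*Lemma 7:* For each $v\in\mathcal V$ there are $T_0$ and $c$ such that

$$\|h\|_{L^2}\le c\,\|\mathcal Lh\|_{T_0}+c\,\|h\|_{H^{-1}},\qquad h\in\mathcal H.\tag{12}$$

If $h\in\mathcal H$ and $\mathcal Lh=0$ for all $t>0$, then $h=0$.

*Proof:* Fix $x\in\bar\Omega$ and $\xi\ne0$, and let $e_1$ be the first coordinate vector. We claim that $(1-\chi(x))e_1$ and the vectors $w(x,t)$, with $t>0$ and $\theta(t)\perp\xi$, span $\mathbb R^{2K+2}$.

Let $\beta$ be orthogonal to all of them. For each of the two directions $\pm\theta\perp\xi$, the function $\beta_1\chi(x)u(x,\pm\theta,t)$ agrees on an arithmetic progression with a combination of $1$, $e^{-\lambda_j(x)t}$ and $te^{-\lambda_j(x)t}$. If $\beta_1\ne0$, then $\chi(x)=1$, and by the proof of Lemma 1 the spectra of both half chords ending at $x$ have finite support. All rates are then constant on the chord, which is excluded. So $\beta_1=0$. Since $0,\lambda_1(x),\dots,\lambda_K(x)$ are distinct and $A_j>0$, the same argument gives $\beta=0$.

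By compactness of $\bar\Omega\times S^1$, there are $T_0$ and $\eta$ such that
$$\mathcal L^*\eta\mathcal L+e_1(1-\chi)(1-\partial_1^2-\partial_2^2)^{-1/2}(1-\chi)e_1^{\mathsf T}$$
is elliptic near $\bar\Omega$. The second term vanishes on $\mathcal H$. By duality, $\mathcal L^*\eta$ maps $L^2(0,T_0;H^{1/2})$ to $H^1_{\rm loc}$. The elliptic estimate now gives (12).

Suppose $\mathcal Lh=0$ for all $t>0$, and write $h=(\dot a,\dot C,\dot A_j,\dot\lambda_j)$. By ellipticity $h$ is smooth on $\mathbb R^2$, so it vanishes to infinite order at $\partial\Omega$. Let $\dot f$ be the corresponding variation of (1). Changing the order of integration gives
$$\mathcal Lh=\int_\ell e^{-Da}(\dot f-fD\dot a)\,dy .$$
For fixed $\ell$, the right side is the Laplace transform in $t$ of a compactly supported distribution. This distribution vanishes, as in Lemma 1. On $r>0$ it equals

$$\sum_j\Big[(\lambda_j)_*\big((\dot A_j-A_jD\dot a)\,e^{-Da}dy\big)-\partial_r(\lambda_j)_*\big(A_j\dot\lambda_j\,e^{-Da}dy\big)\Big],$$

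where $(\lambda_j)_*$ denotes the image of a measure on $\ell\cap\Omega$.

Some rate $\lambda_j$ satisfies (E) on a short arc $\gamma\subset\partial\Omega$. Take $x\in\gamma$ and an inward direction $\theta$ in general position, as in Proposition 1. Near $r=\lambda_j(x)$ the interior points contribute smooth densities, and so do the terms containing $\dot A_j$ or $\dot\lambda_j$. The only jump is (4), with index $j$, multiplied by $-D\dot a(x,\theta)=-R\dot a(\ell)$.

Hence $R\dot a=0$ on the lines meeting $\gamma$. If $\gamma$ is short, $\dot a$ vanishes on its convex hull, and Lemma 2 gives $\dot a=0$. Lemma 3 then gives $\dot f=0$ for all $t$, and therefore $h=0$. $\square$

*Theorem 4:* For $\mathcal V$ as above there are a finite time $T$ and a constant $c$ such that

$$\|\tilde v-v\|_{L^2(\Omega)}\le c\,\|G_{\tilde v}-G_v\|_T\qquad\text{for all }v,\tilde v\in\mathcal V .$$

*Proof:* Otherwise there are $v_n\ne\tilde v_n$ in $\mathcal V$ with
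$$\|G_{\tilde v_n}-G_{v_n}\|_n\le\tfrac1n\|\tilde v_n-v_n\|_{L^2(\Omega)} .$$
Passing to a subsequence, we have $v_n\to v$ and $\tilde v_n\to\tilde v$ in $\mathcal V$. The limits have the same data for all times. By Theorem 1 their attenuations and activities agree. Since the rates are ordered and the amplitudes are positive, $v=\tilde v$.

Let $h_n\in\mathcal H$ be $(\tilde v_n-v_n)1_\Omega$, normalized in $L^2$. For each $T$, the operators $\mathcal L_{v_n,\tilde v_n}$ converge in norm to $\mathcal L$, so $\|\mathcal Lh_n\|_T\to0$. A subsequence of $h_n$ converges weakly in $\mathcal H$, and strongly in $H^{-1}$, to some $h$. Then $\mathcal Lh=0$ for all times, and $h=0$ by Lemma 7. The right side of (12) for $h_n$ thus tends to $0$, while the left side equals $1$. $\square$

*Remark:* The estimate loses half a derivative, as does the inversion of the ordinary Radon transform. The proof gives no explicit bound for $T$ or $c$.

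## VIII. NONUNIQUENESS

In both examples $K=1$, $C=0$, and the region $\Omega$ is the unit disk.

*Example 1:* With a constant rate $\lambda$, the radial ambiguity of the static problem [15], [16] returns. Let $a=\varepsilon1_\Omega$ and $A=\varepsilon$. On a chord of length $2l$ the data are $(1-e^{-2\varepsilon l})e^{-\lambda t}$. The integral of $(1-|x|^2)^{(n-1)/2}$ over this chord is $c_nl^n$, where $c_n=\int_{-1}^1(1-s^2)^{(n-1)/2}ds$. Hence the same data are produced by $\tilde a=0$ and

$$\tilde A(x)=\sum_{n\ge1}\frac{(-1)^{n-1}(2\varepsilon)^n}{n!\,c_n}\,(1-|x|^2)^{(n-1)/2}.$$

This amplitude is continuous and equals $\varepsilon+O(\varepsilon^2)$, so it is positive for small $\varepsilon$. Both configurations lie in $\mathcal A(\Omega)$. Thus the nonconstant rate in Theorem 3 cannot be dispensed with.

*Example 2:* In the full class of Section II, a nonconstant rate alone does not suffice. Put $\rho_k(x)=(|x|^2+k)^{1/2}$ and $\lambda=\tilde\lambda=1+|x|^2$, and let

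$$a=\frac{1_\Omega}{\rho_2},\qquad A=\frac1{\rho_2},\qquad\tilde a=a+\frac1{\rho_1}-\frac1{\rho_2},\qquad\tilde A=\frac1{\rho_1}.$$

Then $0\le\tilde a=O(|x|^{-3})$. Parametrize a line by $y=x\cdot\theta$. Since $\frac{d}{dy}\log(y+\rho_k)=1/\rho_k$, we have on $\ell\cap\Omega$
$$e^{-Da}=c(\ell)\,(y+\rho_2),\qquad e^{-D\nu}=\frac{y+\rho_1}{y+\rho_2}.$$
It follows that
$$\tilde W-W=c(\ell)\,y\,\Big(\frac1{\rho_1}-\frac1{\rho_2}\Big).$$
This is odd in $y$, while $\lambda$ is even, so the data agree.

All hypotheses of Theorem 2 hold at the origin, except that $P=0$. The example also shows that Theorem 3 needs its assumption on the support of the attenuation.

## IX. CONCLUSION

We have shown that spatial variation of the washout resolves the identification problem for multiexponential dynamic SPECT in three situations: at a curved edge satisfying (E), at a peak satisfying (P), and for any nonconstant rate in the analytic class $\mathcal A(\Omega)$. In the first two, a feature of arbitrarily small size determines the whole attenuation map. On the smooth compact classes of Section VII, a single head determines all parameters in finite time with Lipschitz stability.

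Two questions remain open. The attenuation $\tilde a$ in Example 2 is not compactly supported, and we do not know whether every nonconstant smooth rate gives uniqueness among compactly supported attenuations. We also have no bound on the number of rotations in Theorem 4. In particular, our results do not cover the single $180^\circ$ sweep of [2].

## APPENDIX

We prove Lemma 3 by the method of holomorphic integrating factors (cf. [1], [14]), checking that it needs no smoothness.

Restricting $a$ to a disk containing the support of $F$ changes the data only by a positive factor. So we may assume that $a$ has compact support. Write $\theta=(\cos\vartheta,\sin\vartheta)$ and
$$X=\theta\cdot\nabla=e^{i\vartheta}\partial+e^{-i\vartheta}\bar\partial .$$
Subscripts denote Fourier coefficients in $\vartheta$. The flux $u$ of $F$ is real and bounded, and solves $Xu+au=F$. Since the data vanish, $u$ has compact support in $x$.

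The function $w=\frac12(Da(x,\theta)-Da(x,-\theta))$ is real, bounded and odd in $\theta$, and $Xw=-a$. Hence $\partial w_{n-1}+\bar\partial w_{n+1}=0$ for $n\ne0$. Polar coordinates show that $w_1$ is the convolution of $a$ with $-1/(2\pi z)$, where $z=x_1+ix_2$. So $\bar\partial w_1=-a/2$. Consequently
$$h=2\sum_{n>0}w_ne^{in\vartheta}\in L^2_{\rm loc}$$
satisfies $Xh=-a$ and $\operatorname{Re}h=w$. In particular, $h$ is absolutely continuous along almost every line. For almost every $x$, the functions $e^{\pm h(x,\cdot)}$ are boundary values of bounded holomorphic functions in the disk.

The function $\phi=e^{-h}u$ is bounded and compactly supported, and $X\phi=e^{-h}F$ has no negative Fourier modes. Taking the Fourier transform in $x$, and writing $\zeta=\xi_1+i\xi_2$, we obtain
$$\bar\zeta\,\hat\phi_{n-1}(\xi)+\zeta\,\hat\phi_{n+1}(\xi)=0,\qquad n<0 .$$
Thus $|\hat\phi_{n-1}|=|\hat\phi_{n+1}|$ for $n<0$, and square summability forces $\phi_n=0$ for $n\le0$. Then $u=e^h\phi$ has only positive modes. Being real, it vanishes, and so does $F$. $\square$
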